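# Time Series Approximation Using Mixtures of Two Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture of autoregressive experts (MEM) is known to be a universal approximator when the lag size is fixed and the number of experts grows. We ask what it can approximate when these roles are exchanged. The error is the total variation distance between $N$ consecutive values of a stationary target and of a stationary MEM with $n$ experts and $d$ lags. It is shown that the worst case error lies between $(N-1)/d$ and $(N-1)/(d-2)$ for *every* $n\ge 2$, and equals $(N-1)/d$ for large $n$. Thus, in the worst case, all experts beyond the second are together worth at most two lags. In particular, the model with two Gaussian experts and three lags, which has a fixed finite number of parameters, has stationary marginal densities that are *dense among all densities*. For non-linear autoregressive targets the error falls from nearly one to nearly zero within a bounded distance of $d=N$.

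# 1 Introduction

Zeevi, Meir and Adler [16] studied time series models in which $n$ linear autoregressions of order $d$ are combined by the gating network of Jordan and Jacobs [6]. Taking $d$ as given, they showed that a predictor function with $r$ derivatives can be approximated with squared error $O(n^{-2r/d})$. In this theory all the approximation power comes from the number of experts.

In a time series, however, the output of the model is fed back to its input, and so a MEM also determines a stationary process. The law of this process depends on the parameters only implicitly, and need not be simple when the model is small. This suggests a question with no counterpart in regression: *which stationary time series can be imitated by a fixed number of experts, and how many lags does it take?*

One expert produces only Gaussian processes. We shall demonstrate that two experts approximate the finite dimensional densities of every stationary process, and we determine the worst case number of lags required to within two. The lower bound holds for any number of experts and any gating mechanism.

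# 2 Model Description

Write $x_s^t$ for the vector of values at times $s,\dots,t$. The model MEM$(n;d)$ specifies the density of $X_t$, given its past, as

$$p(x_t\mid \mathbf x)=\sum_{j=1}^n g_j(\mathbf x)\,\mathcal N\big(x_t;\ \boldsymbol\theta_j^T\mathbf x+\theta_{j,0},\ \sigma_j^2\big),\qquad \mathbf x=x_{t-d}^{t-1}. \tag{1}$$

Here $\sigma_j>0$, and the gating weights $g_j(\mathbf x)\propto\exp\{\boldsymbol\theta_{g_j}^T\mathbf x+\theta_{g_j,0}\}$ sum to one. No bound is placed on the parameters.

Let $\mathcal S(n,d)$ be the set of strictly stationary processes obeying (1) for some choice of parameters. These sets increase with $n$ and $d$, since experts may be duplicated and lags ignored. They are invariant under affine changes of scale.

We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$, and identify random vectors with their laws. The $\varepsilon_t$ are always independent standard Gaussians. Constants $C<\infty$ and $\kappa\in(0,1)$ may change from line to line.

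# 3 Main results

## 3.1 Background

A density on $\mathbb R^L$ is called *cyclic* if it is invariant under cyclic rotation of the coordinates. It describes a stationary process on a circle of $L$ time points. Every density on $\mathbb R$ is cyclic, as is the density of an i.i.d. sample.

Cyclic densities arise here because a linear expert can nearly repeat the value seen $L$ steps earlier. The model then carries a block of $L$ values around a loop, and an observer sees a random rotation of that block. The difficulty is to give the block a prescribed law using a single logistic gate.

## 3.2 Objectives

For a strictly stationary target $Y$, define the *approximation error* and its worst case value by

$$\delta_N(Y;n,d)=\inf_{X\in\mathcal S(n,d)}\mathrm{TV}(X_1^N,Y_1^N),\qquad \Delta_N(n,d)=\sup_Y\,\delta_N(Y;n,d).$$

The supremum is over all strictly stationary $Y$ for which $Y_1^N$ has a density. We assume neither smoothness nor mixing of the target. Our aim is to evaluate $\Delta_N(n,d)$.

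## 3.3 Universal Approximation Results and Bounds on the Approximation Error

Consider first a cyclic target. In this case a model of fixed size attains arbitrary accuracy.

**Proposition 3.1** (Universality at fixed size) *Let $q$ be a cyclic density on $\mathbb R^L$ and let $\epsilon>0$. Each of the classes*

*(a) $\mathcal S(2,L+2)$,*

*(b) $\mathcal S(4(L+9)^2,L)$*

*contains an exponentially $\beta$-mixing process $X$ with $\mathrm{TV}(X_1^L,q)<\epsilon$.*

The full proof is given in the Appendix. In (a), the differences $X_t-\rho X_{t-L}$, with $\rho$ close to one, follow a two-lag model. One coefficient of that model is tuned to produce a long attracting cycle. This cycle steers the circulating block along a path whose occupation measure is close to $q$, and the accumulated noise smooths that measure into a density.

The following theorem is the main result.

**Theorem 3.1** (Worst case error) *Let $1\le N\le d+1$. Then $\Delta_N(1,d)=1$, whereas for every $n\ge2$ and $d\ge3$,*

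$$\frac{N-1}{d}\ \le\ \Delta_N(n,d)\ \le\ \frac{N-1}{d-2}. \tag{2}$$

*Moreover, $\Delta_N(n,d)=(N-1)/d$ whenever $d\ge1$ and $n\ge4(d+9)^2$.*

PROOF: *Upper bounds.* Take $L=d-2$ or $L=d$, respectively. We may assume $L\ge N$, as the bounds are otherwise trivial. Since $Y_1^N$ has a density, adding small i.i.d. Gaussian noise to $Y$ changes its law arbitrarily little, so we may assume that $Y_1^L$ has a density too. Let $q$ be the law of a uniformly random rotation of $Y_1^L$. For $L-N+1$ of the $L$ rotations, the first $N$ coordinates have the law of $Y_1^N$. Proposition 3.1 now gives the bound $(N-1)/L$.

*Lower bound.* Let $n,d\ge1$, $N\ge2$ and $K\ge d+2$. Choose a real $K$-periodic sequence $y$, with $K$ distinct values, such that any $d+2$ of the $K$ points $y_{k+1}^{k+d+1}\in\mathbb R^{d+1}$ are affinely independent. Almost every choice will do. Indeed, each of the relevant determinants is a polynomial in $y$, and at the complex sequence $y_t=\sum_{l=1}^{d+1}e^{2\pi i lt/K}$ it factors into two non-zero determinants of Vandermonde type.

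Let $I_k=[y_k-\eta,y_k+\eta]$, with $\eta$ so small that these $K$ intervals are disjoint. Put $Y_t=y_{t+U}+\eta V_t$, where $U$ is uniform modulo $K$, the $V_t$ are uniform on $[-1,1]$, and all are independent.

Fix $X\in\mathcal S(n,d)$. Call the residue $k$ *exceptional* if some expert, at some input in $I_{k+1}\times\dots\times I_{k+d}$, gives $I_{k+d+1}$ probability greater than $\sqrt\eta$. A Gaussian density is at most $1/(4r)$ at distance $r$ from its mean. Hence the graph of that expert's mean, which is a hyperplane, passes within $O(\sqrt\eta)$ of $y_{k+1}^{k+d+1}$. For small $\eta$, depending only on $y$ and $d$, no hyperplane is this close to $d+2$ of these points. There are therefore at most $n(d+1)$ exceptional residues.

Let $G$ be the union of the boxes $I_{k+1}\times\dots\times I_{k+N}$ for which none of $k-d,\dots,k$ is exceptional. Then

$$\Pr(Y_1^N\in G)\ge 1-n(d+1)^2/K .$$

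Define a *run* to be a maximal time interval during which $X$ visits successive intervals $I_k,I_{k+1},\dots$. Runs are disjoint, and if $X_1^N\in G$ then $\{1,\dots,N\}$ lies in a run. Suppose this run is longer than $d$. Then one of at most $d+1$ windows of length $d+1$ containing $\{1,\dots,N\}$ lies in a box $I_{k+1}\times\dots\times I_{k+d+1}$ with $k$ not exceptional. This has probability at most $(d+1)\sqrt\eta$.

For the shorter runs, let $r_\ell$ be the probability that a run of length $\ell$ starts at time 1. Stationarity gives $\sum_\ell \ell r_\ell\le1$, so

$$\Pr(X_1^N\in G)\le (d+1)\sqrt\eta+\sum_{\ell=N}^d(\ell-N+1)r_\ell\le (d+1)\sqrt\eta+1-\frac{N-1}{d}.$$

Both estimates are uniform in $X$. Let $\eta\to0$ and then $K\to\infty$.

*One expert.* A member of $\mathcal S(1,d)$ is a causal Gaussian autoregression. For small $\eta$, its marginal gives probability greater than $\sqrt\eta$ to at most one of the $I_k$. The same targets therefore yield $\Delta_N(1,d)=1$. ∎

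For non-linear autoregressions, a principal example in [16], the dependence on $d$ is much more abrupt.

**Theorem 3.2** (Cutoff at $d=N$) *Let $Y$ be the stationary solution of $Y_t=f(Y_{t-p}^{t-1})+\varepsilon_t$, with $f$ bounded and measurable. For all $N,d\ge p$,*

$$\delta_N(Y;2,d)\le C\kappa^{\,d-N}. \tag{3}$$

*Suppose also that there is no set of $n$ affine functions such that $f$ agrees with one of them at almost every point of $[0,1]^p$. Then*

$$\delta_N(Y;n,d)\ge 1-C\kappa^{\,N-d}. \tag{4}$$

*The constants do not depend on $N$ or $d$.*

PROOF: Let $k(\cdot\mid u)$ be the transition density of $Y$. For the Markov chain of its $p$-blocks, let $k_m(v\mid u)$ be the $m$-step density and $\pi$ the stationary density. As $f$ is bounded, $\inf_u k_p(v\mid u)$ is positive and $H(v)=\sup_u k_p(v\mid u)$ is integrable. Doeblin's condition, applied to the first $m-p$ steps, gives $|k_m(v\mid u)-\pi(v)|\le C\kappa^mH(v)$.

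For (3) we may assume $L=d-2\ge N+p$, by enlarging $C$. Consider the rotation invariant function $\prod_{t\in\mathbb Z_L}k(x_t\mid x_{t-p}^{t-1})$. Integrating out $x_{N+1}^L$ leaves

$$k_{L-N+p}(x_1^p\mid x_{N-p+1}^N)\prod_{t=p+1}^N k(x_t\mid x_{t-p}^{t-1}).$$

This is within $C\kappa^{L-N}$, in $L_1$, of the density of $Y_1^N$. Normalization at most doubles the distance, and Proposition 3.1(a) gives (3).

For (4), we first claim that

$$c_n=\inf_{\mathrm{MEM}(n;p)}\int_{[0,1]^p}\mathrm{TV}\big(k(\cdot\mid u),p(\cdot\mid u)\big)\,du>0 .$$

Otherwise the integrand tends to zero almost everywhere along some sequence of models. Fix such a point $u$. Along any subsequence on which the weights converge, the components of positive limiting weight are tight. Since finite mixtures of (possibly degenerate) Gaussians are identifiable, the distance from $f(u)$ to the nearest expert mean tends to zero. Now pass to a subsequence along which each affine mean either converges or diverges off a hyperplane. Then $f$ agrees almost everywhere with one of at most $n$ affine limits, a contradiction.

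Let $X\in\mathcal S(n,d)$, and divide the times after $d$ into consecutive groups of size $p+1$. Condition both processes on the same values before a group. Under $Y$, the first $p$ values in the group have density at least $c>0$ on $[0,1]^p$. Under $X$, the law of the last value, as a function of those $p$ values, is a MEM$(n;p)$. By the triangle inequality, the two conditional laws of the group are at distance at least $cc_n/2$. Their Hellinger affinity is thus at most $\kappa=(1-c^2c_n^2/4)^{1/2}$.

Integrating from the last group to the first, the affinity of $X_1^N$ and $Y_1^N$ is at most $\kappa^{\lfloor (N-d)/(p+1)\rfloor}$. Total variation is at least one minus the affinity. ∎

## 3.4 Comments

Taking $N=1$ in (2) shows that the marginal densities of MEM$(2;3)$ are $L_1$-dense among all densities. Although each conditional density is a mixture of two Gaussians, the shape of the histogram is unrestricted.

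More generally, $\delta_N(Y;2,N+2)=0$ for every i.i.d. target with a density. Consequently, a level $\alpha$ test of the MEM$(2;N+2)$ hypothesis, based on any number of independent records of length $N$, has power at most $\alpha$ against all such targets.

The proof of the lower bound in (2) makes no use of the form of the gate. It applies equally to threshold, hierarchical and Markov switching combinations of $n$ Gaussian AR$(d)$ experts. Note that the hard target depends on $n$, so additional experts may still help for a particular target.

These results concern the laws of finite blocks. They do not assert that the $d$-lag predictor of the approximating model forecasts $Y$ well. The construction also uses an explosive expert, a steep gate and very small noise. As $\epsilon\to0$ its parameters leave every compact set, and its mixing constants deteriorate.

## 3.5 Comparison

The approximation theorems for mixtures of experts that we know of, whether for mean functions [11, 16] or for conditional densities [5, 12], let the number of experts grow. The same is true of Petruccelli's theorem for threshold models [13]. In the model of Kalliovirta *et al.* [7], the gate is designed so that the stationary law is an $n$-component Gaussian mixture. Proposition 3.1 shows how differently the logistic gate behaves.

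The closest question is that of Bickel and Bühlmann [2], who found the closure of the linear processes to be unexpectedly large and drew consequences for testing. They allow unbounded order and arbitrary innovation laws, whereas the families in Proposition 3.1 are finite dimensional. The approximation of stationary processes by randomly shifted periodic ones, used in Theorem 3.1, is classical; see [8] for a recent treatment.

Several ingredients of the proof have precedents. Tuning a parameter so that a distinguished orbit follows a prescribed itinerary is the method used for quadratic maps by Hofbauer and Keller [4], and by Rojas and Yampolsky [14]. The measures obtained there are invariant under a quadratic map, and so are far from arbitrary. Steering an integrator by a coarse signal is the principle of sigma-delta modulation [3], and reading data from the digits of a weight is familiar from neural networks [1].

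Finally, networks of fixed size can be universal for functions, but this calls for special activations [9, 15]. Here the logistic gate and linear experts suffice, because the complexity arises in passing to the stationary law.

# 4 Discussion

Viewed as a generator of stationary time series, the MEM becomes universal with its second expert, and its worst case error is then governed by the lag size. For small $n$, the gap of two lags in (2) remains open. In particular, we do not know whether the marginals of MEM$(2;2)$ are already dense. It would also be of interest to find the error when the noise level and the mixing rate are bounded below.

# Appendix: Proof of Proposition 3.1

## A.1 The two-expert model

Let the $\Lambda_t$ be independent standard logistic variables, independent of the $\varepsilon_t$. For $a\in[1.9,2]$, $\beta\in(0,\frac12]$ and $\sigma\in(0,1]$, define the *driver*

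$$W_t=J_t(1-aW_{t-1}+2W_{t-2})+\sigma\varepsilon_t,\qquad J_t=\mathbf 1\{W_{t-1}+\beta(W_{t-2}+\tfrac32)+\sigma\Lambda_t>0\}. \tag{5}$$

For $\rho\in(0,1)$, $M>0$ and real constants $\bar x,\bar w$, put

$$X_t=\rho X_{t-L}+(1-\rho)\bar x+(W_t-\bar w)/M. \tag{6}$$

By (6), $W_{t-1}$ and $W_{t-2}$ are affine functions of $X_{t-L-2}^{t-1}$. Hence $X$ is a MEM$(2;L+2)$.

We call step $t$ *active* if $J_t=1$, and a *rest* otherwise. Two consecutive rests erase the memory of the driver.

Over consecutive active steps, the response to a unit impulse alternates in sign and has moduli $b_0=1$, $b_1=a$, $b_{k+1}=ab_k+2b_{k-1}$. This sequence increases, so $b_k\le4b_{k-1}$. Therefore

$$b_1\ge1.9,\qquad b_{k+1}\ge2.4\,b_k\quad(k\ge1). \tag{7}$$

## A.2 Cycles of the noiseless driver

In this subsection $\sigma=0$. A *block of type $k$* is a rest followed by $k$ active steps. If the value preceding the block is $z$, its values are the first $k+1$ terms of

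$$0,\qquad u=1+2z,\qquad v=1-au,\qquad y=1-av+2u,\qquad r=1-ay+2v .$$

For types 1 and 2, we recover $z$ from the final value $z'$ of the block by the contractions

$$G_1(z')=\frac{z'-1}{2},\qquad G_2(z')=\frac{1-a-z'}{2a}.$$

Type 4 will be used only with $z=z^*=-9/32$. In that case $u=7/16$, $0<v<0.17$, $y>1.53$ and $r<-3/2$.

**Lemma A.1** *Let $\mathbf k$ be a word in $\{1,2\}$ with at most $R$ consecutive 1's, and let $K\ge R+4$. For some $a\in(2-2^{-K},2)$ and some $\beta$, the driver has a periodic orbit $w$, with $w_0=w_1=0$, whose period consists of blocks of types $2\,1^K\,\mathbf k\,4$ followed by one further rest. The argument of the gate never vanishes on this orbit.*

PROOF: For $a\in[2-2^{-K},2]$, start at $z^*$ and apply $G_1,G_2$ backwards along $\mathbf k$. The map $G_1$ halves the distance to $-1$, and $G_2$ maps $(1-a,0)$ into $(-\frac14,0)$. By induction, all values obtained lie in $[-1+2^{-R-1},0)\subset(1-a,0)$.

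Applying $G_1$ another $K$ times gives a point $z(a)\in(-1,-1+2^{-K})$, continuous in $a$. By the intermediate value theorem, $z(a)=1-a$ for some $a$. This is the final value of the type 2 block preceded by $0$, so the blocks fit together.

It remains to check the gate. Within each block, the final value is negative and the other active values are positive. For small $\beta$ the gate therefore decides correctly, and strictly, after every active step. After a rest its argument is $\beta(z+\frac32)$, where $z$ is the value before that rest. This is positive for $z\in[-1,0]$ and negative for $z=r$, as required. ∎

For a summable sequence $v$, define its *fold* $Fv\in\mathbb R^{\mathbb Z_L}$ by $(Fv)_j=\sum_{t\equiv j}v_t$. The Fourier coefficients of $Fv$ are $\hat v(\zeta)=\sum_tv_t\zeta^t$, for $\zeta^L=1$.

**Lemma A.2** *Given a weak neighborhood of $q$, there are an orbit $w$ as in Lemma A.1, with period $P\equiv1\pmod L$ and mean $\bar w$, a number $M$, and a $P$-periodic solution of*

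$$x_t-x_{t-L}=(w_t-\bar w)/M, \tag{8}$$

*such that the empirical law $\mu$ of the $P$ windows $x_{t+1}^{t+L}$ lies in that neighborhood.*

PROOF: *Available velocities.* Set $a=2$, so that $G_1$ and $G_2$ preserve $[-1,0]$. The word $1^m22$ has duration $Q=2m+6$. The fixed point of the corresponding composition of $G_1,G_2$ determines a $Q$-periodic sequence of block values.

Consider one period, with time 0 at the end of $1^m$. Subtract the sequence equal to $-1$ at even times and $0$ at odd times. As $m\to\infty$, the final values at times $6,3,0$ tend to $-1,0,-\frac14$. Hence the difference converges in $\ell_1$ to the sequence $\phi$ with non-zero entries

$$\phi_{2-2i}=\tfrac32\,2^{-i}\quad(i\ge0),\qquad \phi_4=\phi_5=1 .$$

Its transform is

$$\hat\phi(\zeta)=\zeta^4\,\frac{2\zeta^3+2\zeta^2-\zeta+2}{2\zeta^2-1}.$$

This does not vanish at a root of unity, since otherwise $\frac12=\zeta^2+\zeta+\zeta^{-1}$ would be an algebraic integer.

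For $Q$ divisible by $2L$, let $D_Q$ be the fold of one period, divided by $Q$. Then $D_Q-D_{2Q}=(F\phi+o(1))/(2Q)$. Fix $Q$ so large that this vector has no zero Fourier coefficient. Its rotations then span $\mathbb R^L$.

The $2L$ rotations of $D_Q$ and $D_{2Q}$ have as their average a constant vector, say $(w^*/L)\mathbf 1$. Subtracting it gives vectors $e_1,\dots,e_{2L}$ which span $\mathbb R^L$ and sum to zero.

*A path.* With the velocities $e_i$ one can travel between any two points, and also traverse arbitrarily small loops. Approximate $q$ by a finitely supported law. Starting from 0, visit its atoms in turn, loop near each for a long time proportional to its mass, and return to 0. This gives a closed polygonal path $\Gamma$, of some duration $H$, whose occupation measure is as close to $q$ as desired. Put $\Gamma=0$ after time $H$.

*Following the path.* Let $M\to\infty$ and $K=\lceil\sqrt M\rceil$. To form $\mathbf k$, replace each segment of $\Gamma$, of duration $\tau$ and velocity $e_i$, by copies of the corresponding word $1^m22$, of total duration $M\tau+O(1)$. Precede these by a filler of bounded length which gives them the phase modulo $L$ that produces $e_i$. This is possible because blocks have durations 2 and 3. Add a last filler to make $P\equiv1\pmod L$. The number of consecutive 1's in $\mathbf k$ is bounded, so Lemma A.1 applies for large $M$.

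The maps $G_1,G_2$ have Lipschitz constant at most $\frac12$ and depend smoothly on $a$. Thus, $i$ blocks before the end of a stretch of copies, $w$ differs from the periodic sequence considered above by $O(2^{-i}+2^{-K})$. These errors have a bounded sum. It follows that $P=MH+O(\sqrt M)$ and

$$F\big((w_s-w^*)_{1\le s\le t}\big)=M\,\Gamma(t/M)+O(\sqrt M),\qquad 0\le t\le P. \tag{9}$$

Taking $t=P$ gives $\bar w-w^*=O(M^{-1/2})$, so (9) also holds with $\bar w$ in place of $w^*$.

Since $\gcd(P,L)=1$ and $w-\bar w$ has mean zero, (8) has a $P$-periodic solution with $x_0=0$. Let $V_t$ be the fold of the window $x_{t-L+1}^t$. By (8) and (9),

$$V_t=V_0+\Gamma(t/M)+o(1)$$

uniformly in $0\le t\le P$. Now $V_P$ is $V_0$ rotated by one place, so adjacent coordinates of $V_0$ differ by $o(1)$. As $x_0=0$, we get $V_0=o(1)$.

The window itself is $V_t$ rotated by $t$ places. Hence $\mu$ converges weakly to the average over rotations of the occupation measure of $\Gamma$. This is close to $q$, because $q$ is cyclic. ∎

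## A.3 The driver with noise

We now fix $a,\beta,M,w,x$ as in Lemma A.2, and let $\bar x$ be the mean of $x$. Write $S_t=(W_t,W_{t-1})$ and $Z_t=X_{t-L-1}^t$.

**Lemma A.3** *The system (5), (6) has a stationary, exponentially $\beta$-mixing solution. It satisfies $\mathrm E|S_t|\le C$ and $\mathrm E|Z_t|\le C/(1-\rho)$, with $C$ independent of $\sigma$ and $\rho$.*

PROOF: We claim that there are $T$ and $C$ such that, on every path and for every $\sigma\le1$,

$$|S_T|\le\tfrac12|S_0|+C\eta,\qquad \eta=1+\sum_{t=1}^T(|\varepsilon_t|+|\Lambda_t|). \tag{10}$$

Suppose that, for a given $T$, no $C$ works. We always have $|S_t|=O(|S_0|+\eta)$ for $t\le T$, so $\eta/|S_0|\to0$ along a sequence of counterexamples. Divide by $|S_0|$ and pass to a limit. This gives a solution of $W_t=J_t(-aW_{t-1}+2W_{t-2})$ with $|S_0|=1$ and $|S_T|\ge\frac12$. In this solution, $g_t=W_{t-1}+\beta W_{t-2}$ is non-negative at active steps and non-positive at rests.

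After a rest the state is $(0,z)$. If $z\le0$, the next value is 0. If $z>0$, the next values are $2z,-2az,0,0$. In either case the state vanishes within four steps, so steps $1,\dots,T-4$ must all be active.

On this range $W_t=A\lambda_1^t+B\lambda_2^t$ with $A$ bounded, where $\lambda_1\in(0,1)$ and $\lambda_2<-1$ solve $\lambda^2+a\lambda=2$. The contribution of $B$ to $g_t$ alternates in sign. So $g_{T-5},g_{T-4}\ge0$ forces $|B\lambda_2^T|=O(\lambda_1^T)$. Hence $|S_T|=O(\lambda_1^T)$, which is a contradiction for large $T$. This proves (10).

Iterating (10) from a fixed initial state gives $\mathrm E|S_t|\le C\kappa^t|S_0|+C$. By (6) the same holds for $Z_t$, with constants depending on $\rho$. From step $L+2$ on, the chain $Z$ has positive continuous transition densities. It is therefore irreducible and aperiodic, and compact sets are small.

For such a chain, a drift inequality $\mathrm E[V(Z_t)\mid Z_0]\le\frac12V(Z_0)+C$, with $V(z)=1+|z|$, gives a unique invariant law. This law integrates $V$, and the total variation distance to it after $s$ steps from $z$ is at most $CV(z)\kappa^s$ ([10], Theorems 15.0.1 and 16.0.1, applied to the $t$-step chain). Integrating over $z$ gives exponential $\beta$-mixing. The moment bounds follow from (10), (6) and stationarity. ∎

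**Lemma A.4** *Let $T\ge1/\sigma$. For the stationary solution, the probability that steps $1,\dots,T$ contain no two consecutive rests tends to zero as $\sigma\to0$.*

PROOF: Fix a gate sequence $j$ with no two consecutive rests, and let $k_1,\dots,k_m$ be the lengths of its active stretches. Given $S_0$, the process obtained by imposing $j$ in (5) is Gaussian. It coincides with $W$ on the event $J_1^T=j$. In its last active value, which is a coordinate of $S_T$, the noise of the first active step has a coefficient of modulus $\frac\sigma2\prod_i2b_{k_i-1}$. Therefore

$$\Pr\big(J_1^T=j,\ |S_T|\le1/\sigma\big)\le2\sigma^{-2}\prod_i(2b_{k_i-1})^{-1}.$$

By (7),

$$\sum_{k\ge1}(2b_{k-1})^{-1}\le\tfrac12\big(1+\tfrac1{1.9}\cdot\tfrac{12}7\big)<1,$$

and the terms decay geometrically. So there is $\vartheta>1$ with $s=\sum_k\vartheta^{k+1}/(2b_{k-1})<1$.

Each list $(k_i)$ comes from at most two sequences $j$, and satisfies $\sum_i(k_i+1)\ge T-1$. Summing over $j$ gives at most $4\sigma^{-2}\vartheta^{1-T}/(1-s)$, which tends to zero. Finally, $\Pr(|S_T|>1/\sigma)\le C\sigma$ by Lemma A.3. ∎

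Let $j_t$ denote the periodic gate sequence of $w$. Let $v^s$ be the response of the recursion $v_t=j_t(-av_{t-1}+2v_{t-2})$ to a unit impulse added at time $s$. It is supported in $[s,s+P]$. Define

$$\Sigma=\sum_{s=1}^{LP}(Fv^s)(Fv^s)^T .$$

**Lemma A.5** *The matrix $\Sigma$ is circulant and positive definite, with condition number at most 361.*

PROOF: Since $P\equiv1\pmod L$, the vector $Fv^{s+P}$ is $Fv^s$ rotated by one place. Hence $\Sigma$ is circulant, with eigenvalues $\sum_{s=1}^P|\hat v^s(\zeta)|^2$ for $\zeta^L=1$.

Each non-zero entry of $v^s$ after the first is at least 1.9 times the preceding non-zero entry in modulus. The last one, of modulus $\ell$, occurs at the end of the type 4 block. If there are three or more non-zero entries, the last ratio is at least 2.4, by (7). The remaining entries thus have total modulus at most

$$\ell\max\Big\{\frac1{1.9},\ \frac1{2.4}\cdot\frac{1.9}{0.9}\Big\}<0.9\,\ell .$$

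So $0.1\,\ell\le|\hat v^s(\zeta)|\le1.9\,\ell$ for every $\zeta$, and the claim follows. ∎

## A.4 Proof of part (a)

Let $\mathcal C_h$ be the compact set of covariance matrices with eigenvalues in $[h^2,361h^2]$. Choose $h$ so small that $\mathrm{TV}(q*\mathcal N(0,B),q)<\epsilon/3$ for all $B\in\mathcal C_h$. By Scheffé's lemma and compactness, every $\mu$ in some weak neighborhood of $q$ then satisfies

$$\mathrm{TV}(\mu*\mathcal N(0,B),q)<2\epsilon/3\qquad\text{for all }B\in\mathcal C_h .$$

Apply Lemma A.2 to this neighborhood. Let $\lambda$ be the least eigenvalue of the resulting $\Sigma$, and put $B=h^2\Sigma/\lambda$. By Lemma A.5, $B\in\mathcal C_h$. Let $\sigma\to0$, with $\rho$ defined by

$$1-\rho^{2P}=\sigma^2\lambda/(Mh)^2. \tag{11}$$

It suffices to show that the stationary law of $X_1^L$ tends to $\mu*\mathcal N(0,B)$ in total variation.

*The gate follows the cycle.* The gate inequalities along $w$ are strict, and errors are erased once per period. So there is $\eta>0$ with the following property: after rests at times $\tau$ and $\tau+1$, we have $J_t=j_{t-\tau}$ for as long as all $\sigma|\varepsilon_s|$ and $\sigma|\Lambda_s|$, $s\ge\tau$, remain below $\eta$.

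Put $T=\lceil\sigma^{-3}\rceil$. Let $\tau$ be the first time in $[-2T,-T)$ at which two consecutive rests begin, or $-2T$ if there is none. Let $\tilde X$ agree with $X$ up to time $-T$, and afterwards use the imposed gate sequence $j_{t-\tau}$ with the same noise. By Lemma A.4 and a union bound on the noise, $\tilde X=X$ up to time $P+L$ with probability tending to one. Given the history up to time $-T$, the process $\tilde X$ is Gaussian.

*The mean.* After one period, the conditional mean of the imposed driver is exactly $w_{t-\tau}$. Let $x^\rho$ be the $P$-periodic solution of (6) with $W=w$. For $t\ge0$, the conditional mean of $\tilde X_t$ differs from $x^\rho_{t-\tau}$ by at most

$$C\rho^{T/L}(1+|Z_{-T}|+|S_{-T}|).$$

This tends to zero in expectation, by Lemma A.3 and (11). Moreover $x^\rho\to x$. Indeed, both sequences have mean $\bar x$, and the other Fourier coefficients on $\mathbb Z_P$ converge because no non-trivial $P$-th root of unity is an $L$-th root of unity.

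*The covariance.* Let $1\le t\le P+L$ and $-T<s<-P$. The coefficient of $\varepsilon_s$ in $\tilde X_t$ is

$$\frac\sigma M\sum_{k\ge0}\rho^kv^s_{t-kL}=\frac\sigma M\,\rho^{|s|/L}\big((Fv^s)_t+o(1)\big),$$

uniformly in $s$. The boundedly many later noise terms contribute $o(1)$. Summing over each residue class of $s$ modulo $LP$, the conditional covariance of any window of length $L$ in this range is

$$\frac{\sigma^2\,(\Sigma+o(1))}{M^2(1-\rho^{2P})}\ \longrightarrow\ B .$$

By stationarity, the law of $X_1^L$ is the average of the laws of $X_{i+1}^{i+L}$, $0\le i<P$. Whatever the value of $\tau$, the limiting means of these windows run once through the $P$ windows of $x$. As $B$ is positive definite, the average converges in total variation to $\mu*\mathcal N(0,B)$. ∎

## A.5 Proof of part (b)

After truncation and rescaling, assume that $q$ is supported in $[0,1]^L$. Choose $h$ with $\mathrm{TV}(q*\mathcal N(0,h^2I),q)<\epsilon$ and $L\Pr(h|\varepsilon_1|>\frac12)<\epsilon$.

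There are $\gamma\in(0,1)$, integers $K,m$ with $(1-\gamma)^K<\epsilon$, and points $y^1,\dots,y^K\in[0,1)^L$ with $m$ binary digits per coordinate, such that

$$\sum_{k=1}^K\gamma(1-\gamma)^{k-1}\mathcal N(\tilde y^k,h^2I) \tag{12}$$

is within $3\epsilon$ of $q$ whenever $|\tilde y^k-y^k|_\infty\le2^{-m}$ for all $k$. To see this, draw the points independently from $q$. Their geometrically weighted empirical law tends weakly to $q$, in probability, as $\gamma\to0$. Then take $K$ and $m$ large.

*Storing the points.* Define $\omega_i\in(0,1)$, $1\le i\le L$, by its binary expansion. For $k=1,\dots,K$, write the marker $1\,0^{m+1}1$ followed by the $m$ digits of $y_i^k$, and end with $1010\ldots$. The marker occurs only in the intended places, and no shift of $\omega_i$ is dyadic. Let $D$ be the interval of numbers beginning with the marker, and let $\psi$ be the affine map on $D$ that deletes it.

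*The rules.* Cut the line at $2,\ 3.5,\ 4.5,\ 5.5$, at the endpoints of $3+D$ and $5+D$, and at $5.5+i$ for $1\le i\le L$. This gives $L+9$ intervals. Let $B_i$ be the one containing $6+i$. Put $U=X_{t-1}$ and $V=X_{t-L}$, and let $c=3$ if $V<4.5$ and $c=5$ otherwise. At each step toss two independent coins, with success probabilities $\gamma_0$ and $\gamma$, and use the first applicable rule:

1. If the first coin succeeds, $X_t=7$.
2. If $U\in B_i$ with $i<L$, then $X_t=7+i$.
3. If $V\in B_i$, then $X_t=3+\omega_1$ for $i=1$, and $X_t=5+\omega_i$ for $i>1$.
4. If $V\in3+D$ and the second coin succeeds, or if $V\in5+D$ and $U<2$, then $X_t=\psi(V-c)+h\varepsilon_t$.
5. If $2<V<6.5$, then $X_t=c+2(V-c)-\mathbf 1\{V>c+\frac12\}$.
6. Otherwise $X_t=V$.

Follow the process from a use of rule 1 until the next one. Whatever the earlier values, it writes $7,\dots,6+L$, loads the $\omega_i$, and then shifts each by one digit every $L$ steps. At each marker, the first coordinate invokes rule 4 with probability $\gamma$. When it does, the others follow, except on an event of probability below $\epsilon$. Rule 6 then circulates the result. After $L(K(2m+3)+3)$ steps, the law of the last $L$ values is therefore within $O(\epsilon)$ of a rotation of (12), and hence of $q$.

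*Realization as a MEM.* The intervals containing $U$ and $V$, together with the coins, select one of $4(L+9)^2$ affine experts. Choose affine functions $\ell_r$ such that $\ell_r$ is strictly the largest in the interior of the $r$-th interval. Use gating weights proportional to $\exp\{(\ell_r(U)+\ell_{r'}(V))/\sigma\}$ times the coin probabilities, and add noise $\sigma\varepsilon_t$ in every rule but the fourth. This model has the form (1).

Rule 1 has probability $\gamma_0$ regardless of the past, so $L$ successive uses of it verify Doeblin's condition. Thus there is a stationary, exponentially $\beta$-mixing solution.

Under this solution, the time since the last use of rule 1 is geometric. Choose $\gamma_0$ so that it exceeds $L(K(2m+3)+3)$ with probability at least $1-\epsilon$. Fix a value of this time and the outcomes of the coins, and let $\sigma\to0$. Outside the exceptional events above, the rules applied are those just described, with probability tending to one uniformly in the earlier values. With these rules imposed, the last $L$ values are Gaussian, and converge in total variation to a rotation of the appropriate $\mathcal N(\tilde y^k,h^2I)$. Hence $\mathrm{TV}(X_1^L,q)=O(\epsilon)$ for small $\sigma$, and $\epsilon$ was arbitrary. ∎
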